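\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Img}{Image}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Minimal-order distributed algorithms for the least square solution of linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many states an agent needs when a network computes a least square solution of a linear equation and its residual, and the agent knows only one $p\times q$ block of the coefficient matrix. The algorithm of Huang and Meng uses $p+2q$ states, that is, three for a single entry. Firstly, we construct an algorithm with $p+2q-r$ states, where $r$ is the rank of the block, so that two states suffice for a nonzero entry. Under the same assumptions on the data and the graphs, it converges at an explicit exponential rate and verifies solvability. A variant of the same order, with two communication rounds, needs no initialization. Secondly, we prove that $p+2q-r$ is the exact minimum for every block, among linear time-invariant protocols with any number of rounds and any message length. If one round, arbitrary initialization and bounded states are all required, the exact minimum is $2(p+q)$. Finally, the algorithms are extended to heterogeneous partitions.
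\end{abstract}

\begin{IEEEkeywords}
Distributed algorithms, least square solution, minimal order, lower bounds, multi-agent networks
\end{IEEEkeywords}

\section{Introduction}
Large linear equations $Ax=b$ arise in estimation, localization and data fitting, often with the data spread over many small devices. A distributed algorithm lets these devices solve the equation by communicating with their neighbors. Since each device has little memory, the number of states that it must maintain, called its \emph{order}, is a basic measure of such an algorithm.

In much of the literature an agent owns complete rows of $A$ and estimates the whole unknown vector. Solvable equations are treated in this way in \cite{MLM}, and least square solutions are obtained with exponential convergence in \cite{WZMC,Yang}. The order then grows with the number of unknowns. Wang, Mou and Anderson \cite{WMA} avoid this growth by giving each agent only a block of $A$. Their agents need as few as two scalar states, but the equation must have an exact solution.

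Huang and Meng \cite{HM} remove the solvability requirement at the price of a third state. In their algorithm, an agent with a $p\times q$ block stores and transmits $p+2q$ scalars, and one of its state vectors must start from zero. Primal--dual algorithms for block partitions and their discretizations are given in \cite{HMS}. The ADMM method of \cite{PA} admits arbitrary initial values and keeps variables for each incident edge. The flow of Liu \cite[Eq.~(11)]{Liu} couples only $p+q$ scalars of each block to other blocks, but still has $p+2q$ states per block.

Less is known about what is necessary. It is shown in \cite{SVL} that a single state vector is insufficient for a class of time-invariant gradient methods. That result does not apply when the coefficients of an agent depend on its block. Recent lower bounds for problems with both consensus and coupling constraints \cite{YNRG} count operations and communication rounds, not states. To our knowledge, it has remained open whether the third state of \cite{HM} is needed.

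We show that the answer depends on the rank $r$ of the local block. There are three contributions.

(1) Compared with the order $p+2q$ in \cite{HM,Liu}, we achieve order $p+2q-r$ while transmitting $p+q$ scalars. No gain is tuned, $A$ is arbitrary, and the convergence rate is explicit. With a second communication round, the same order is achieved from arbitrary initial states.

(2) We prove that order $p+2q-r$ and message length $p+q$ are both optimal for every block, in a class of linear protocols that contains the algorithm of \cite{HM}. Thus a nonzero entry needs exactly two states and a zero entry exactly three. We also find the exact order $2(p+q)$ of one-round protocols that need no initialization.

(3) We prove that $p+q$ states remain necessary on a large mesh even if the agents know the network, see nearby blocks, and do not have to report the residual. In particular, a single scalar state does not suffice there.

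Section II states the problem. Section III presents the algorithms and the lower bounds for a homogeneous partition, Section IV treats heterogeneous partitions, and Section V concludes. The proofs are in the appendices.

\section{Preliminaries and problem formulation}
We write $(\cdot)^T$, $(\cdot)^H$ and $(\cdot)^+$ for the transpose, conjugate transpose and Moore--Penrose inverse, and $\|\cdot\|$ for the Euclidean norm and its induced norm. The symbols $\col$ and $\diag$ denote vertical and block diagonal stacking, $e_l$ is the $l$th unit vector of suitable size, and $\mathcal I_n=\{1,\ldots,n\}$. The Laplace variable is $z$.

We consider a real linear equation
\begin{equation}\label{eq}
Ax=b,
\end{equation}
with no assumption on its rank or solvability. A least square solution is a minimizer of $\|Ax-b\|^2$. We use the following standard fact.

\begin{Lemma}\label{normal}
Least square solutions of \eqref{eq} exist, and they are exactly the vectors $x^*$ with $A^T(Ax^*-b)=0$.
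\end{Lemma}

\section{Minimal-order algorithm design under homogeneous partition}
Let $A$ consist of $m$ block rows $A_i=[A_{i1},\ldots,A_{in}]$, where $A_{ij}\in\mathbb R^{p_i\times q_j}$ has rank $r_{ij}$. Let $b=\col(b_1,\ldots,b_m)$ with $b_i=\sum_j b_{ij}$. Agent $ij$ knows $A_{ij}$ and $b_{ij}$. The setting of \cite[Theorem~1]{HM} is $p_i=q_j=1$.

The agents of block row $i$ communicate over a simple graph $\mathcal G^R_i$, and those of block column $j$ over a simple graph $\mathcal G^c_j$. The corresponding neighbor sets of agent $ij$ are $\mathcal N^R_{ij}$ and $\mathcal N^c_{ij}$. We abbreviate
\[
\Delta^R y_{ij}=\sum_{ik\in\mathcal N^R_{ij}}(y_{ij}-y_{ik}),\qquad
\Delta^c x_{ij}=\sum_{kj\in\mathcal N^c_{ij}}(x_{ij}-x_{kj}).
\]

\begin{Assumption}\label{conn}
Every row graph and every column graph is undirected and connected.
\end{Assumption}

Each agent has to produce outputs $x_{ij}\in\mathbb R^{q_j}$ and $y_{ij}\in\mathbb R^{p_i}$ such that
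\begin{equation}\label{goal}
x_{ij}(t)\to x_j^*,\qquad y_{ij}(t)\to\tfrac1n(A_ix^*-b_i),\qquad i\in\mathcal I_m,\ j\in\mathcal I_n,
\end{equation}
for some least square solution $x^*=\col(x_1^*,\ldots,x_n^*)$. These are the limits obtained in \cite{HM}. They provide solvability verification, because $Ax^*=b$ holds exactly when all $y_{ij}$ tend to zero.

\subsection{Distributed algorithm}
Let the $q_j-r_{ij}$ columns of $V_{ij}$ be an orthonormal basis of $\ker(A_{ij})$. Then $H_{ij}=A_{ij}^TA_{ij}+V_{ij}V_{ij}^T$ is positive definite. Agent $ij$ has states $\xi_{ij}\in\mathbb R^{p_i}$, $\zeta_{ij}\in\mathbb R^{q_j}$ and $w_{ij}\in\mathbb R^{q_j-r_{ij}}$. Its outputs are the static functions
\begin{equation}\label{out}
x_{ij}=H_{ij}^{-1}\big(\zeta_{ij}+A_{ij}^T(b_{ij}-\xi_{ij})+V_{ij}w_{ij}\big),\qquad
y_{ij}=\xi_{ij}+A_{ij}x_{ij}-b_{ij},
\end{equation}
and its dynamics are
\begin{equation}\label{alg1}
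\dot\xi_{ij}=-\Delta^Ry_{ij},\qquad
\dot\zeta_{ij}=-\Delta^cx_{ij},\qquad
\dot w_{ij}=V_{ij}^Tx_{ij}-w_{ij},
\end{equation}
with $\xi_{ij}(0)=0$ and $\zeta_{ij}(0)=0$. The state $w_{ij}$ is absent when $A_{ij}$ has full column rank. For a nonzero scalar entry, \eqref{out} is simply
\[
y_{ij}=\zeta_{ij}/A_{ij},\qquad x_{ij}=(y_{ij}+b_{ij}-\xi_{ij})/A_{ij}.
\]

The design rests on two conservation laws. The row sums of $\xi_{ij}$ stay zero, which makes the row average of $y_{ij}$ a scaled residual. The column sums of $\zeta_{ij}=A_{ij}^Ty_{ij}+V_{ij}\dot w_{ij}$ stay zero, which gives the normal equation at an equilibrium.

To dispense with initialization, the agent stores $\phi_{ij}\in\mathbb R^{p_i}$ and $\psi_{ij}\in\mathbb R^{q_j}$ in place of $\xi_{ij}$ and $\zeta_{ij}$. It keeps \eqref{out} and runs
\begin{equation}\label{alg2}
\begin{gathered}
\xi_{ij}=\Delta^R\phi_{ij},\qquad \zeta_{ij}=\Delta^c\psi_{ij},\\
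\dot\phi_{ij}=-\Delta^Ry_{ij},\qquad \dot\psi_{ij}=-\Delta^cx_{ij},\qquad \dot w_{ij}=V_{ij}^Tx_{ij}-w_{ij}.
\end{gathered}
\end{equation}
This takes two rounds, one for $(\phi_{ij},\psi_{ij})$ and one for $(y_{ij},x_{ij})$. Both algorithms have order $p_i+2q_j-r_{ij}$. Their analysis reduces to the following lemma, which is proved in Appendix A.

\begin{Lemma}\label{key}
Let $B$ be a real matrix of full column rank, let $L_1,L_2$ be symmetric positive semidefinite, and let $P_1,P_2$ be the orthogonal projectors onto their kernels. For a constant vector $c$, consider the system with state $(v,\zeta)\in\mathcal S=\Img(L_1)\times\Img(L_2)$ given by
\begin{equation}\label{abs}
\dot v=-L_1\eta,\qquad\dot\zeta=-L_2x,\qquad \eta=v+Bx-c,\qquad\zeta=B^T\eta,
\end{equation}
where the last two equations determine $x$ and $\eta$. Take positive numbers $\alpha\ge\|B\|$, $\ell\ge\|L_1\|$, $\kappa$ and $\sigma\le\alpha$ such that the positive eigenvalues of $L_1,L_2$ are at least $\kappa$, and the positive singular values of $P_1BP_2$ are at least $\sigma$. Put
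\begin{equation}\label{rate}
\gamma=\frac{\kappa}{\alpha^2\,(1+16/\sigma^2+\ell\alpha^2/\kappa)} .
\end{equation}
Then every solution converges, with error $O(e^{-\gamma t})$, to an equilibrium at which
\begin{equation}\label{kkt}
L_2x=0,\qquad\eta=P_1(Bx-c),\qquad P_2B^T\eta=0 .
\end{equation}
\end{Lemma}

For the grid, take $\alpha=\max\{1,\max_{ij}\|A_{ij}\|\}$. Let $\kappa$ and $\ell$ be the smallest and largest among $1$ and the positive Laplacian eigenvalues of the row and column graphs. Let $\sigma$ be the least positive singular value of $A/\sqrt{mn}$, with $\sigma=1$ if $A=0$. The next theorem is proved in Appendix B.

\begin{Theorem}\label{upper}
Under Assumption \ref{conn}, the following hold for all $A_{ij}$ and $b_{ij}$.

(i) Under algorithm \eqref{alg1}, with arbitrary $w_{ij}(0)$, all states converge and \eqref{goal} holds with errors $O(e^{-\gamma t})$, where $\gamma$ is given by \eqref{rate}.

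(ii) Under algorithm \eqref{alg2}, the same is true from every initial state, with $\kappa^2,\ell^2$ in place of $\kappa,\ell$.

In both cases, \eqref{eq} is solvable if and only if every $y_{ij}(t)$ tends to zero.
\end{Theorem}

\begin{Remark}
The equations for $\xi_{ij}$ and $y_{ij}$ are the dynamic average consensus used in \cite{HM}. When $n=1$ and all blocks have full column rank, \eqref{alg1} reduces to the zero-gradient-sum flow of Lu and Tang \cite{LT}. The state $w_{ij}$ acts as a partial proximal regularization in the sense of \cite{BT}, and the proof uses an energy function of the kind familiar from circuit interpretations of optimization \cite{BPRS}. The new point is that the row and column conservation laws can be imposed together, with a separate state for $x_{ij}$ only along $\ker(A_{ij})$.
\end{Remark}

\begin{Remark}
A nearly singular block makes $H_{ij}^{-1}$ large, although this matrix does not enter \eqref{rate}. An agent can limit its gain by appending to $V_{ij}$ the right singular vectors of its small singular values, at the cost of one state each. Lemma \ref{key} still applies, with $\alpha^2=1+\max_{ij}\|A_{ij}\|^2$.
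\end{Remark}

\subsection{Lower bounds}
We now specify the competing algorithms. The class is modeled on the Laplacian protocols of \cite{FNL,SVL}, but the coefficients may depend on the local block in any way.

\begin{Definition}\label{prot}
In a \emph{linear protocol with $h$ rounds}, agent $ij$ has a state $s_{ij}$ whose dimension $d(A_{ij})$ is determined by its block. In each round it sends one vector to its row neighbors and one to its column neighbors, with lengths determined by $p_i$ and $q_j$, respectively. It receives the results of applying $\Delta^R$ and $\Delta^c$ to these messages. If $u_{ij}$ stacks everything sent and $\delta_{ij}$ everything received, then
\[
\col(\dot s_{ij},u_{ij},x_{ij},y_{ij})=\Theta_{ij}\col(s_{ij},b_{ij},\delta_{ij}),\qquad s_{ij}(0)=\Theta^0_{ij}b_{ij},
\]
where each message depends on $\delta_{ij}$ only through earlier rounds. The constant matrices $\Theta_{ij},\Theta_{ij}^0$ are arbitrary functions of $A_{ij}$, $m$, $n$ and the two degrees of the agent.

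The protocol is \emph{correct} if \eqref{goal} holds for all $m,n$, all data and all graphs satisfying Assumption \ref{conn}. It is \emph{initialization-free} if, in all these instances and from every initial state, the states are bounded and \eqref{goal} holds.
\end{Definition}

The grid algorithm of \cite{HM} and algorithm \eqref{alg1}, started from zero, are correct protocols with $h=1$. Algorithm \eqref{alg2} is initialization-free with $h=2$. The following theorem is proved in Appendix C.

\begin{Theorem}\label{lower}
Let $A_0$ be any $p\times q$ matrix, and let $r$ be its rank.

(i) In every correct linear protocol, whatever the number of rounds,
\[
d(A_0)\ge p+2q-r,
\]
and an agent holding $A_0$ sends at least $p+q$ scalars.

(ii) In every initialization-free linear protocol with one round, $d(A_0)\ge2(p+q)$.

These bounds hold even if the protocol only has to work when all blocks have size $p\times q$. In each of (i) and (ii), a single protocol attains the bounds for all blocks.
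\end{Theorem}

\begin{Remark}
The bounds are worst cases over networks, and a particular network may need less. For example, $\xi_{ij}$ can be deleted when $n=1$. Part (ii) shows that order $p+2q-r$ with bounded states requires either an initialization, as in \eqref{alg1}, or a second round, as in \eqref{alg2}. For coefficients that depend only on the block, the proof of (i) gives more: the state matrix of an isolated agent must have the eigenvalue zero with algebraic multiplicity at least $p+2q-r$. This is a statement in the spirit of the internal model principle \cite{FW}.
\end{Remark}

Theorem \ref{lower} uses the residual output and the fact that agents do not know their positions. Neither is needed for the bound $p+q$, which equals the order of \eqref{alg1} for blocks of full column rank.

Let all blocks be $p\times q$, and let all row and column graphs be paths in the natural order, so that the network is a mesh. In a \emph{mesh algorithm of radius $\rho$}, both $\dot s_{ij}$ and $x_{ij}$ are linear in the states and right-hand sides of agent $ij$ and its neighbors, and $s_{ij}(0)$ is linear in $b_{ij}$. The order $d_{ij}$ and the constant coefficients of the agent may depend on $m,n,i,j$ and on all blocks of $A$ within distance $\rho$. The next theorem is proved in Appendix D.

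\begin{Theorem}\label{mesh}
Suppose that a mesh algorithm of radius $\rho$ achieves $x_{ij}(t)\to x_j^*$, with $x^*$ a least square solution, for all $b_{ij}$ and all $A$ in a nonempty open set $\mathcal O$. Let $\rho+2\le k\le n-2$ and $(m-k)p\ge nq$. Then, for almost every $A\in\mathcal O$,
\[
\sum_{i+j=k+1}d_{ij}\ \ge\ (k-\rho-1)(p+q).
\]
In particular, if $k>(\rho+1)(p+q)$, one of these $k$ agents has at least $p+q$ states.
\end{Theorem}

\subsection{Examples}
The example of \cite{HM} is
\[
A=\begin{bmatrix}1&2&1\\2&-1&-1\\1&-2&4\\2&2&-2\end{bmatrix},\qquad b=\begin{bmatrix}3\\2\\1\\2\end{bmatrix}.
\]
No entry is zero, so the twelve agents use $24$ states instead of $36$. By Theorem \ref{upper} and the normal equation, the outputs $x_{ij}$ converge to the entries of $\frac1{1985}\col(2245,982,594)$. The outputs $y_{ij}$ converge to the entries of $\frac1{1985}\col(-384,-352,224,432)$, which shows that the equation has no exact solution.

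To see the role of the third state, take $A=\col(1,0)$ with two adjacent agents and zero initial states. Here \eqref{alg1} gives $\ddot w_{21}+2\dot w_{21}+w_{21}=b_1$, and hence
\[
x_{11}(t)=b_1(1-te^{-t}),\qquad x_{21}(t)=b_1(1-e^{-t}).
\]
If $w_{21}$ were held at zero, both outputs would tend to the wrong value $b_1/2$.

\section{Algorithm design under heterogeneous partitions}
We treat the two heterogeneous cases of \cite{HM} in one formulation. Agent $a$ holds a block $A_a\in\mathbb R^{p_a\times q_a}$ of rank $r_a$ and a vector $b_a\in\mathbb R^{p_a}$, with
\begin{equation}\label{het}
A=\sum_aE_a^TA_aF_a,\qquad b=\sum_aE_a^Tb_a .
\end{equation}
The matrices $E_a$ and $F_a$ consist of distinct rows of identity matrices. They select the scalar rows and columns of $A$ in which agent $a$ takes part. Let $c_i$ be the number of agents in scalar row $i$.

\begin{Assumption}\label{conn2}
For each scalar row and each scalar column, the agents taking part in it form a nonempty undirected connected graph.
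\end{Assumption}

In Case 1 of \cite{HM}, each cluster of agents holds a block column. The column graphs are the graphs inside the clusters, the row graphs are copies of the graph between the clusters, and all $c_i$ are equal. In Case 2, each cluster holds a block row and the two kinds of graphs exchange roles. There $c_i$ is a cluster size, which the algorithm of \cite{HM} also uses. Formulation \eqref{het} further allows zero parts of $A$ to have no agent at all.

The operators $\Delta^R$ and $\Delta^c$ now act entry by entry, each entry over the graph of its own row or column. If the $c_i$ are not all equal, every agent first multiplies its data in scalar row $i$ by $\sqrt{c_i}$, which does not change $r_a$. The following theorem is proved in Appendix E.

\begin{Theorem}\label{hetthm}
Under Assumption \ref{conn2}, algorithm \eqref{alg1}, and algorithm \eqref{alg2} from any initial state, use $p_a+2q_a-r_a$ states at agent $a$. All states converge exponentially, and $x_a(t)\to F_ax^*$ for a least square solution $x^*$. Equation \eqref{eq} is solvable if and only if every $y_a(t)$ tends to zero.
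\end{Theorem}

In particular, a sparse matrix without zero rows or columns can be handled with two states per nonzero entry, provided that the owners of these entries satisfy Assumption \ref{conn2}.

\section{Conclusion}
For linear protocols on fixed undirected networks, the minimal order of an agent holding a $p\times q$ block of rank $r$ is $p+2q-r$. It is attained with exponential convergence and solvability verification, either in one round from a zero initialization or in two rounds from any initial state. Our lower bounds concern linear time-invariant dynamics. The minimal order for nonlinear or time-varying algorithms, and for directed or switching graphs, is not determined here.

\appendices
\section{Proof of Lemma \ref{key}}
The space $\mathcal S$ is invariant, and on it $P_1v=0$ and $P_2\zeta=0$. Hence every equilibrium in $\mathcal S$ satisfies \eqref{kkt}. To obtain one, let $x$ minimize $\|P_1(Bx-c)\|$ over $\ker(L_2)$, and put $\eta=P_1(Bx-c)$, $v=\eta-Bx+c$ and $\zeta=B^T\eta$. Then $P_1v=0$, and optimality gives $P_2\zeta=0$.

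After subtracting this equilibrium we may assume $c=0$. Write \eqref{abs} as $\dot e=Qe$ with $e=(v,\zeta)$. On the complexification of $\mathcal S$, use the inner product with norm
\[
\|e\|_*^2=v^HL_1^+v+\zeta^HL_2^+\zeta .
\]
Since $v=\eta-Bx$ and $\zeta=B^T\eta$,
\begin{equation}\label{diss}
\re\langle e,Qe\rangle_*=-\re(v^H\eta+\zeta^Hx)=-\|\eta\|^2 .
\end{equation}
Thus all solutions are bounded, and a zero eigenvalue of $Q$ is non-defective.

Let $Qe=\lambda e$ with $\lambda\ne0$ and $e\ne0$. By \eqref{diss}, $\re\lambda=-\|\eta\|^2/\|e\|_*^2$. We have $\zeta^HL_2^+\zeta\le\alpha^2\|\eta\|^2/\kappa$, and we bound $\|e\|_*$ in two cases.

\textbf{Case 1:} $|\lambda|\ge\kappa/\alpha^2$. Here $v=-L_1\eta/\lambda$, so $v^HL_1^+v\le\ell\|\eta\|^2/|\lambda|^2$. Therefore
\[
\|e\|_*^2\le\frac{\alpha^2}{\kappa}\Big(1+\frac{\ell\alpha^2}{\kappa}\Big)\|\eta\|^2 .
\]

\textbf{Case 2:} $|\lambda|<\kappa/\alpha^2$. Write $x=x_0+x_1+x_2$, where $x_0$ is the orthogonal projection of $x$ onto $\ker(L_2)\cap\ker(P_1B)$ and $x_2=(I-P_2)x$. Then $x_1\in\ker(L_2)$ is orthogonal to $\ker(P_1BP_2)$. From $\kappa\|x_2\|\le\|L_2x\|=|\lambda|\|\zeta\|$ we get $\alpha\|x_2\|\le\|\eta\|$. From $P_1\eta=P_1Bx_1+P_1Bx_2$ we then get $\sigma\|x_1\|\le2\|\eta\|$. Consequently,
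\[
\|v+Bx_0\|=\|\eta-Bx_1-Bx_2\|\le(2+2\alpha/\sigma)\|\eta\|\le4\alpha\|\eta\|/\sigma .
\]
The state $e_0=(-Bx_0,0)$ lies in $\mathcal S$ and has $(x,\eta)=(x_0,0)$, so $Qe_0=0$. By \eqref{diss}, $\re\langle e+\tau e_0,\lambda e\rangle_*\le0$ for every $\tau\in\mathbb C$, which forces $\langle e_0,e\rangle_*=0$. Hence
\[
\|e\|_*^2\le\|e-e_0\|_*^2\le\frac{\alpha^2}{\kappa}\Big(1+\frac{16}{\sigma^2}\Big)\|\eta\|^2 .
\]

In both cases $\re\lambda<-\gamma$. The Jordan form of $Q$ now shows that every solution converges to an equilibrium with error $O(e^{-\gamma t})$. \hfill$\square$

\section{Proof of Theorem \ref{upper}}
A hat denotes a vector stacked over all agents. Let $\hat A=\diag(A_{ij})$ and $\hat V=\diag(V_{ij})$, and let $L_R,L_c$ be the matrices of $\Delta^R,\Delta^c$. Equations \eqref{out} and \eqref{alg1} are \eqref{abs} with $x=\hat x$, $\zeta=\hat\zeta$ and
\[
B=\begin{bmatrix}\hat A\\ \hat V^T\end{bmatrix},\quad
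v=\begin{bmatrix}\hat\xi\\-\hat w\end{bmatrix},\quad
c=\begin{bmatrix}\hat b\\0\end{bmatrix},\quad
\eta=\begin{bmatrix}\hat y\\ \hat V^T\hat x-\hat w\end{bmatrix},\quad
L_1=\diag(L_R,I),\quad L_2=L_c .
\]
Since $B^TB=\diag(H_{ij})$, the matrix $B$ has full column rank and $\|B\|\le\alpha$. The initial state lies in $\mathcal S$ for every $\hat w(0)$.

Let $S_R$ copy the $i$th block of a vector to every agent of row $i$, and let $S_c$ copy the $j$th block to every agent of column $j$. By Assumption \ref{conn}, $\ker(L_R)=\Img(S_R)$ and $\ker(L_c)=\Img(S_c)$. Moreover,
\[
S_R^TS_R=nI,\qquad S_c^TS_c=mI,\qquad S_R^T\hat AS_c=A,\qquad S_R^T\hat b=b .
\]
Thus $P_1=\diag(S_RS_R^T/n,0)$ and $P_2=S_cS_c^T/m$. The positive singular values of $P_1BP_2$ are those of $A/\sqrt{mn}$, and in particular $\sigma\le\alpha$. Lemma \ref{key} gives convergence at the stated rate. By \eqref{kkt}, the limit satisfies
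\[
\hat x=S_cx^*,\qquad \hat y=\tfrac1nS_R(Ax^*-b),\qquad 0=S_c^T\hat A^T\hat y=\tfrac1nA^T(Ax^*-b)
\]
for some $x^*$. Together with Lemma \ref{normal}, this proves (i).

Under \eqref{alg2}, the variables $\hat\xi=L_R\hat\phi$ and $\hat\zeta=L_c\hat\psi$ obey $\dot{\hat\xi}=-L_R^2\hat y$ and $\dot{\hat\zeta}=-L_c^2\hat x$. They always lie in $\Img(L_R^2)=\Img(L_R)$ and $\Img(L_c^2)=\Img(L_c)$. Hence the same argument applies with $L_R^2,L_c^2$. The derivatives of $\hat\phi$ and $\hat\psi$ decay exponentially, so these states converge too. This proves (ii). The solvability criterion follows from \eqref{goal}. \hfill$\square$

\section{Proof of Theorem \ref{lower}}
We construct grids on which the protocol behaves like a small star with adjustable weights. Using symmetry in this way is a standard device for anonymous networks \cite{Ang}. Correctness gives polynomial identities in the weights. We then evaluate these identities at weights for which one agent receives nothing, and count zero eigenvalues.

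We repeatedly use the final value theorem in the following form. If a signal with a rational Laplace transform is bounded, then $z$ times its transform has no pole at $z=0$. If the signal converges, the value there is its limit.

\subsection{The star systems}
For $k\ge0$, the star has the following nodes:
\begin{itemize}
\item a center $P$ and leaves $T_1,\ldots,T_k$, each with block $A_0$ and right-hand side $0$;
\item a leaf $Q_0$ with block $A_0$ and right-hand side $\beta_0\in\mathbb R^p$;
\item leaves $Q_l$, $l\in\mathcal I_q$, with block $e_1e_l^T\in\mathbb R^{p\times q}$ and right-hand side $\beta_le_1$, where $\beta_l\in\mathbb R$.
\end{itemize}
Put $\beta=\col(\beta_1,\ldots,\beta_q)$ and $\bar\beta=\col(\beta,\beta_0)$. For real parameters $\theta=(\lambda_0,\tau_1,\lambda_1,\ldots,\tau_k,\lambda_k)$, let $\Sigma_k(\theta)$ be the system in which the nodes run the protocol and receive
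\begin{equation}\label{star}
\begin{gathered}
\delta_{T_l}=\tau_l(u_{T_l}-u_P),\qquad \delta_{Q_0}=u_{Q_0}-u_P,\qquad \delta_{Q_l}=\Pi(u_{Q_l}-u_P)\quad(l\ge1),\\
\delta_P=\lambda_0u_P+\sum_{l=1}^k\lambda_l(u_P-u_{T_l})-\sum_{l=0}^q\delta_{Q_l}.
\end{gathered}
\end{equation}
Here $\Pi$ keeps the column messages and sets the row messages to zero. The nodes use the coefficients that the protocol prescribes for one grid size $m=n$ and one degree $D$, both fixed below.

Let $K-1$ be the total state dimension of $\Sigma_0$, and put $\Lambda=2+h(K+Kd(A_0)+p+q)$. These numbers do not depend on $m,n,D$. We only use $k\le K$. Call $\theta$ \emph{admissible} if
\[
\lambda_0\in\{0,2,4,\ldots,2\Lambda\},\qquad \lambda_l=\mu_l\tau_l\quad\text{with }\mu_l,\tau_l\in\mathcal I_\Lambda\quad(l\in\mathcal I_k),
\]
and in that case put $M=2+\sum_l\mu_l$.

\begin{Lemma}\label{lift}
The size $m=n$ and the degree $D$ can be chosen so that the following holds for all $k\le K$ and all admissible $\theta$. If the protocol is correct, the output $(x_P,y_P)$ of $\Sigma_k(\theta)$ has a limit $(x,y)$. This limit is zero if $\lambda_0>0$. If $\lambda_0=0$, it is the unique solution of
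\begin{equation}\label{lim}
x+MA_0^Ty=\beta,\qquad M(A_0x-y)=\beta_0 .
\end{equation}
If the protocol is initialization-free, the same holds from every initial state, and the states are bounded.
\end{Lemma}

\begin{proof}
We label the agents of a grid with signed copies of the nodes. Form a list of length $2M$ containing each of $P^\pm,Q_0^\pm$ once and each of $T_l^\pm$ exactly $\mu_l$ times. Take the circulant array with this first row, and replace each entry by an $N'\times N$ rectangle with the same label. We call the resulting rows the upper rows. For each $l\in\mathcal I_q$ and each sign, append $N'$ rows filled with the label $Q_l^\pm$. The grid has $n=2MN$ columns and $m=2(M+q)N'$ rows.

In each upper row, place the following edges, for both signs. Split the agents labeled $T_l^\pm$ into $\mu_l$ groups of size $N$, and join each group to the $N$ agents labeled $P^\pm$ by a $\tau_l$-regular bipartite graph. Join $Q_0^\pm$ to $P^\pm$ by a perfect matching. Join $P^+$ to $P^-$ by an $\omega$-regular bipartite graph, where $\omega=\max\{1,\lambda_0/2\}$. In each column do the same with $N'$ in place of $N$, and also match $Q_l^\pm$ to $P^\pm$ for $l\ge1$. Finally, on each set of equally labeled agents in a row or column, add a connected regular graph that brings all degrees to $D$.

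There are finitely many pairs $(k,\theta)$. Choose $D$ to exceed by at least two every degree arising before the last step. Then choose $m=n$ divisible by all the numbers $4M$ and $4(M+q)$, and so large that $N,N'>D$. The sets in the last step have even size greater than $D$, so all required graphs exist and can be taken circulant. Assumption \ref{conn} holds.

Let $\varepsilon=1$ if $\lambda_0=0$, and $\varepsilon=-1$ otherwise. Give each agent the block of its node. Give the agents with sign $+$ the right-hand side and trajectory of their node in $\Sigma_k(\theta)$, and give the agents with sign $-$ these quantities multiplied by $\varepsilon$. Edges between equal labels contribute nothing. The edges from $P^+$ to $P^-$ contribute $\omega(1-\varepsilon)u_P=\lambda_0u_P$. By \eqref{star} and linearity, this is a trajectory of the protocol on the grid, so \eqref{goal} applies to it.

Every column and every upper row contains both $P^+$ and $P^-$. If $\varepsilon=-1$, then \eqref{goal} forces $x=-x$ and $y=-y$.

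If $\varepsilon=1$, then $x_j^*=x$ for all $j$. An upper row has $b_i=2N\beta_0=n\beta_0/M$, so $y=A_0x-\beta_0/M$. A row labeled $Q_l^\pm$ has residual $n(e_l^Tx-\beta_l)e_1$. The normal equation of one block column, divided by $2nN'$, is therefore $MA_0^Ty+x-\beta=0$. This gives \eqref{lim}, whose solution is unique because $I+MA_0^TA_0$ is invertible. The last assertion follows by assigning an arbitrary initial state of the star to the grid in the same way.
\end{proof}

\subsection{The bound on the order in (i)}
Eliminating the messages round by round puts $\Sigma_k(\theta)$ in the form
\[
\dot s=\mathcal Fs+\mathcal G\bar\beta,\qquad s(0)=\mathcal H\bar\beta,\qquad \col(x_P,y_P)=\mathcal Cs+\mathcal D\bar\beta,
\]
where all entries are polynomials of degree at most $h$ in $\theta$. Define
\[
\chi_k(z,\theta)=\det(zI-\mathcal F),\qquad X_k(z,\theta)=\mathcal C(zI-\mathcal F)^{-1}(\mathcal G+z\mathcal H)+\mathcal D .
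\]
Then $X_k\bar\beta$ is $z$ times the transform of the output. Let the columns of $V$ be an orthonormal basis of $\ker(A_0)$, and put $W=\col(V,0)\in\mathbb R^{(q+p)\times(q-r)}$. For each fixed admissible $\theta$, Lemma \ref{lift} shows that $X_k(\cdot,\theta)$ has no pole at zero and that
\begin{align}
\lambda_0>0:&\quad X_k(0,\theta)=0,\label{odd}\\
\lambda_0=0:&\quad X_k(0,\theta)\text{ is invertible},\qquad W^TX_k(0,\theta)W=I .\label{even}
\end{align}
For \eqref{even}, note that \eqref{lim} recovers $\bar\beta$ from $(x,y)$. It also gives $x=\beta$ when $\beta_0=0$ and $\beta\in\ker(A_0)$.

Consider
\[
f_k=\chi_k\det X_k,\qquad \tilde f_k=\big[\chi_k\det(W^TX_kW-I)\big]_{\lambda_0=0},
\]
where an empty determinant equals one. By the Schur complement formula,
\[
f_k=\det\begin{bmatrix}zI-\mathcal F&-(\mathcal G+z\mathcal H)\\ \mathcal C&\mathcal D\end{bmatrix},
\]
and similarly for $\tilde f_k$. Hence $\chi_k,f_k,\tilde f_k$ are polynomials in $(z,\theta)$, of degree less than $\Lambda$ in $\theta$.

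For a polynomial $f$, let $\ord f$ be the exponent of the largest power of $z$ dividing it, with $\ord0=\infty$. Assigning values to parameters cannot decrease $\ord$. We also use the following observation.

$(*)$ If $f$ has degree less than $\Lambda$ in $\theta$, then $\ord f$ is the minimum of $\ord f(\cdot,\theta)$ over the admissible $\theta$ with $\lambda_0>0$. If $f$ does not involve $\lambda_0$, one may use $\lambda_0=0$ instead.

Indeed, consider the lowest nonzero coefficient of $f$ as a polynomial in $z$. Substituting $\lambda_l=\mu_l\tau_l$ sends distinct monomials to distinct monomials, and leaves degree less than $\Lambda$ in each variable. The result cannot vanish on a product of sets of size $\Lambda$.

Define the nonnegative integers
\[
g_k=\ord\chi_k,\qquad g_k^0=\ord\big(\chi_k|_{\lambda_0=0}\big),\qquad \nu=\ord\det(zI-F),
\]
where $\dot s=Fs$ is the dynamics of a node with block $A_0$ when its right-hand side and its received signals are zero. Clearly $\nu\le d(A_0)$ and $g_0\le K-1$.

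Firstly, \eqref{odd} shows that $\det X_k(\cdot,\theta)$ vanishes to order at least $p+q$ at $z=0$ for every admissible $\theta$ with $\lambda_0>0$. By $(*)$, $\ord f_k\ge g_k+p+q$. By $(*)$ again, there is an admissible $\theta$ with $\lambda_0=0$ and $\ord\chi_k(\cdot,\theta)=g_k^0$. At this point \eqref{even} gives $\ord f_k(\cdot,\theta)=g_k^0$. Therefore
\begin{equation}\label{in1}
g_k^0\ge g_k+p+q .
\end{equation}

Secondly, \eqref{even} and $(*)$ give $\ord\tilde f_k\ge g_k^0+q-r$. This divisibility persists at all real parameter values, admissible or not. Let $k\ge1$. Choose an admissible parameter $\theta'$ of $\Sigma_{k-1}$ with first coordinate $\lambda_0'>0$ and $\ord\chi_{k-1}(\cdot,\theta')=g_{k-1}$. In $\Sigma_k$, take $(\tau_l,\lambda_l)$ from $\theta'$ for $1\le l<k$, and put
\[
\lambda_0=0,\qquad\tau_k=0,\qquad\lambda_k=\lambda_0' .
\]
Now $T_k$ receives nothing, so $\mathcal F$ is block triangular with $F$ as one diagonal block. Since $T_k$ has zero right-hand side and zero initial state, it sends only zeros. Its contribution to $\delta_P$ is $\lambda_0'u_P$, so the remaining nodes form exactly $\Sigma_{k-1}(\theta')$. At this parameter,
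\[
\chi_k=\det(zI-F)\,\chi_{k-1}(z,\theta'),\qquad X_k=X_{k-1}(z,\theta').
\]
By \eqref{odd}, $\det(W^TX_kW-I)$ equals $\pm1$ at $z=0$. Thus $\tilde f_k$ has order $\nu+g_{k-1}$ at this parameter, and
\begin{equation}\label{in2}
\nu+g_{k-1}\ge g_k^0+q-r .
\end{equation}

Adding \eqref{in1} and \eqref{in2} and summing over $k=1,\ldots,K$ gives
\[
K\nu\ge K(p+2q-r)+g_K-g_0\ge K(p+2q-r)-(K-1).
\]
Since $\nu$ is an integer, $d(A_0)\ge\nu\ge p+2q-r$.

\subsection{The bound on messages and part (ii)}
Take $k=0$, so that the only parameter is $\lambda=\lambda_0$. Let $U(z,\lambda)\bar\beta$ be $z$ times the transform of $u_P$. Let $\Phi(z,\lambda)$ be the transfer matrix from a signal added to $\delta_P$ to the output $\col(x_P,y_P)$. The system $\Sigma_0(\lambda')$ is $\Sigma_0(\lambda)$ with the added signal $(\lambda'-\lambda)u_P$. Hence
\begin{equation}\label{res}
X_0(z,\lambda')-X_0(z,\lambda)=(\lambda'-\lambda)\Phi(z,\lambda)U(z,\lambda').
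\end{equation}
For $\lambda=0$ and $\lambda'=2$, the left side is invertible near $z=0$ by \eqref{odd} and \eqref{even}. So $U$ has at least $p+q$ rows, which is the bound on messages.

Now let the protocol be initialization-free, and let $\lambda\in\{0,2,4\}$. The states are bounded, so $U(\cdot,\lambda)$ has no pole at zero. Lemma \ref{lift} with $\bar\beta=0$ and arbitrary initial state gives $\mathcal Ce^{\mathcal Ft}\to0$. Its entries are exponential polynomials, so the decay is exponential. Thus $\mathcal C(zI-\mathcal F)^{-1}$, and with it $\Phi(\cdot,\lambda)$, has no pole at zero. Evaluating \eqref{res} at $z=0$ yields
\[
\begin{bmatrix}\Phi(0,0)\\ \Phi(0,4)\end{bmatrix}\begin{bmatrix}U(0,0)&U(0,2)\end{bmatrix}
=\begin{bmatrix}\Phi(0,0)U(0,0)&-\frac12X_0(0,0)\\[2pt] -\frac14X_0(0,0)&0\end{bmatrix}.
\]
The right side has rank $2(p+q)$ by \eqref{even}. If $h=1$, then $u_P=Cs_P$ for a fixed matrix $C$ with $d(A_0)$ columns, because $P$ has zero right-hand side. All columns of $U(0,0)$ and $U(0,2)$ lie in $\Img(C)$. Hence $d(A_0)\ge2(p+q)$.

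\subsection{Attainment}
Algorithm \eqref{alg1} attains both bounds in (i). For (ii), use the notation of Appendix B and a standard primal--dual flow of the type in \cite{WE}:
\[
\dot{\hat x}=-\hat A^T\hat y-L_c\hat x-L_c\hat\psi,\qquad \dot{\hat\psi}=L_c\hat x,\qquad
\dot{\hat y}=\hat A\hat x-\hat b-\hat y-L_R\hat\phi,\qquad \dot{\hat\phi}=L_R\hat y .
\]
It has one round and order $2(p_i+q_j)$. A pair $(\hat x,\hat y)$ extends to an equilibrium exactly when $\hat x=S_cx^*$, $\hat y=\frac1nS_R(Ax^*-b)$ and $A^T(Ax^*-b)=0$. So equilibria exist and have the values required in \eqref{goal}.

For the deviation from an equilibrium, half the squared norm has derivative $-\|\hat y\|^2-\hat x^TL_c\hat x$. Hence all solutions are bounded. An eigenvector for a nonzero imaginary eigenvalue would satisfy $\hat y=0$ and $L_c\hat x=0$, then $\hat\phi=0$ and $\hat\psi=0$, and finally $\hat x=0$. There is thus no such eigenvalue, and every solution converges to an equilibrium. \hfill$\square$

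\section{Proof of Theorem \ref{mesh}}
Fix $A\in\mathcal O$ whose last $m-k$ block rows have full column rank. This holds for almost every $A$. Put $k'=k-\rho-1$ and
\[
S=\{ij:i+j=k+1\},\qquad T=\{ij:i+j\le k\},\qquad d_S=\sum_{ij\in S}d_{ij}.
\]
All neighbors of $T$ lie in $S\cup T$. Since $mp\ge k(p+q)$, we may assume $d_S<mp$.

Give all of $b_i$ to agent $in$. As $n\ge k+2$, these agents are neither in nor adjacent to $S\cup T$. The transform of the state is $Y(z)b$ for a rational matrix $Y$. Let $Y_S$ and $Y_T$ be its rows belonging to $S$ and $T$.

There is a polynomial matrix $Z(z)$ with $mp-d_S$ columns such that $Y_SZ=0$ and $Z(0)$ has full column rank. To obtain it, clear the denominators of $Y_S$ and take the last $mp-d_S$ columns of the right unimodular transformation to Smith form. The equations of the agents in $T$ have the form $(zI-F_{TT})Y_T=F_{TS}Y_S$, so also $Y_TZ=0$.

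Let $A'\in\mathcal O$ differ from $A$ only in the blocks $A_{i1}$ with $i\le k'$. It again has full column rank. These blocks are at distance more than $\rho$ from every agent outside $T$, so the equations of those agents are unchanged. The equations of the agents in $T$ hold whenever the states in $S\cup T$ are zero. Thus $YZ$, with zero blocks of the new sizes on $T$, solves the transformed state equations for $A'$ with $Z$ in place of $b$. These equations have a unique rational solution. Hence the matrix $Y'$ associated with $A'$ satisfies $Y'_SZ=0$ and $Y'_TZ=0$.

For $j\le k'$, agent $1j$ lies in $T$. If $X_j'(z)b$ is $z$ times the transform of its output, it follows that $X_j'Z=0$. By the final value theorem, $X_j'$ has no pole at zero, and $X_j'(0)b$ is the $j$th block of $(A')^+b$. We conclude that, for every $b\in\Img(Z(0))$ and every such $A'$, the first $k'$ blocks of $(A')^+b$ vanish.

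Fix such a $b$ and put $x=A^+b$. For $l\le k'p$, take $A'=A+\epsilon e_le_1^T$, which belongs to $\mathcal O$ for small $\epsilon$. Let $x'$ be the derivative of $(A')^+b$ at $\epsilon=0$. Differentiating the normal equation and using $e_1^Tx=0$ gives
\[
A^TAx'=-e_1\,e_l^T(Ax-b).
\]
Since $e_1^Tx'=0$ and $e_1^T(A^TA)^{-1}e_1>0$, we obtain $e_l^T(Ax-b)=0$.

Thus $\Img(Z(0))$ lies in the kernel of the linear map that sends $b$ to the first $k'q$ entries of $A^+b$ and the first $k'p$ entries of $AA^+b-b$. This map is onto. Indeed, the prescribed entries of $x$ can be extended arbitrarily. The prescribed residual entries extend to a vector $y\in\ker(A^T)$, because the last $m-k$ block rows have full column rank. Then $b=Ax-y$ is a preimage. Therefore $mp-d_S\le mp-k'(p+q)$, as claimed.

Finally, $k'(p+q)>k(p+q-1)$ when $k>(\rho+1)(p+q)$, which gives the last assertion. \hfill$\square$

\section{Proof of Theorem \ref{hetthm}}
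Follow Appendix B with $S_R=\col(E_a)$ and $S_c=\col(F_a)$. By Assumption \ref{conn2}, their images are the kernels of $L_R$ and $L_c$. By \eqref{het}, $S_R^T\hat AS_c=A$ and $S_R^T\hat b=b$. Also $S_R^TS_R=\Gamma:=\diag(c_i)$, so $P_1=\diag(S_R\Gamma^{-1}S_R^T,0)$. For unscaled data, Lemma \ref{key} gives exponential convergence of both algorithms to a limit with
\[
\hat x=S_cx^*,\qquad\hat y=S_R\Gamma^{-1}(Ax^*-b),\qquad A^T\Gamma^{-1}(Ax^*-b)=0 .
\]
If all $c_i$ are equal, the last condition is the normal equation. Otherwise the scaling replaces $(A,b)$ by $(\Gamma^{1/2}A,\Gamma^{1/2}b)$, and the limit satisfies
\[
\hat y=S_R\Gamma^{-1/2}(Ax^*-b),\qquad A^T(Ax^*-b)=0 .
\]
In either case $x^*$ is a least square solution. Since $S_R$ has full column rank, the limit of $\hat y$ vanishes exactly when $Ax^*=b$. \hfill$\square$

\end{document}
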